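# Sublinear Provers for Label-Invariant Properties Stall Only at Exponents 1 − 1/k

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted analyst wants to convince a verifier that a distribution over $[N]$ has some property, but cannot afford to learn the distribution. Herman and Rothblum showed that for several label-invariant properties, such an analyst is of no use. Their examples have testing complexity $N^{1-1/k}$ for an integer $k$, or $N^{1-o(1)}$. Is this an accident of the examples?

We show that it is not. For *every* label-invariant property, the best verifier exponent attainable with a strictly sublinear prover either equals the exponent attainable with an all-knowing prover, or is one of $2/3, 3/4, 4/5,\dots,1$. We identify the value from the number of moments that determine the property. In particular, every label-invariant property whose testing complexity lies strictly between $N^{1-1/k}$ and $N^{1-1/(k+1)}$, for some $k\ge2$, has a doubly-sublinear proof.

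We also determine how much harder proving can be than testing. If a label-invariant property is testable with $q$ samples, then a prover with $O(q^{3/2})$ samples is as useful as one that knows the distribution, up to a constant factor in the distance parameter. The exponent $3/2$ is optimal. Without label invariance, no function of $q$ suffices.

## 1 Introduction

In a proof system for a distribution property [CG18], a verifier with sample access to an unknown distribution $D$ over $[N]$ talks to an untrusted prover. The verifier should accept if $D$ has the property and the prover is honest. It should reject if $D$ is far from the property, whatever the prover does. For *label-invariant* properties, those closed under permutations of the domain, there are efficient proof systems with $\widetilde O(\sqrt N)$ verifier samples and $\widetilde O(N)$ prover samples [HR22, HR23].

A proof system is *doubly-sublinear* if the verifier draws fewer samples than a tester and the honest prover draws $o(N)$ samples. Herman and Rothblum [HR25] ruled out such systems for several natural properties. Unless the prover draws $\Omega(N)$ samples, verifying that $D$ is uniform over its support takes $\Omega(N^{2/3})$ samples, and verifying a bound on $\|D\|_k$ takes $\Omega(N^{1-1/k})$. Both bounds match the cost of testing.

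We ask *which barriers of this kind can exist*. For example, is there a label-invariant property for which sublinear provers can bring the verifier down to $N^{0.7}$ samples, but no further? We find that there is none. The barriers of [HR25] are the complete list.

### 1.1 Our Results

An $(\varepsilon,s,t)$-*proof* has distance parameter $\varepsilon$, verifier sample complexity $s\ge1$, and honest prover sample complexity $t$. A tester is the case $t=0$. We write $t=\infty$ when the honest prover is given $D$ explicitly. As in the lower bounds of [HR25], we count only samples, and we make no claims about running time or communication.

We attach two exponents to a property $\Pi=(\Pi_N)_N$:

- $a_{\rm all}(\Pi)$ is the infimum of all $a\geq 0$ such that, for every constant $\varepsilon>0$, $\Pi$ has an $(\varepsilon,O(N^a),\infty)$-proof.
- $a_{\rm sub}(\Pi)$ is defined in the same way, but with $O(N^{1-c})$ prover samples, for some $c>0$ that may depend on $a$ and $\varepsilon$.

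Always $a_{\rm all}\le a_{\rm sub}\le1$, and $a_{\rm all}\le1/2$ by [CG18]. For $L\subseteq[N]$, write $p_j(D,L)=\sum_{x\in L}D(x)^j$.

**Definition 1.1 (Moment order).** A distribution $D'$ *$(k,\eta)$-matches $D$ on $L$* if
$$\sum_{x\notin L}|D'(x)-D(x)|\le\eta\quad\text{and}\quad|p_j(D',L)-p_j(D,L)|\le\eta N^{1-j}\ \text{ for }2\le j\le k .$$
The property $\Pi$ is *determined by $k$ moments* if for every $\varepsilon>0$ there are $c,\eta>0$ such that the following holds for all large $N$. If $D\in\Pi_N$ and $D(x)\le N^{c-1}$ for all $x\in L$, then every $D'$ that $(k,\eta)$-matches $D$ on $L$ is $\varepsilon$-close to $\Pi_N$.

The *moment order* $k(\Pi)$ is the least such $k\ge2$, or $\infty$ if there is none.

**Theorem 1.2 (The staircase).** *For every label-invariant property $\Pi$,*
$$a_{\rm sub}(\Pi)=\begin{cases}a_{\rm all}(\Pi)&\text{if }k(\Pi)=2,\\ 1-1/k(\Pi)&\text{if }3\le k(\Pi)\le\infty.\end{cases}$$

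**Digesting Theorem 1.2.** Restricting the prover either leaves the verifier's exponent unchanged, or moves it to one of $2/3,3/4,\dots,1$. By [HR25], each of these values occurs. The theorem gives matching upper and lower bounds on the exponent, and assumes nothing beyond label invariance.

The upper bound has a quantitative form. In the next two theorems, $\gamma\in(0,1)$ is any constant, and $O(\cdot)$ hides dependence on $k$ and $\gamma$ only.

**Theorem 1.3 (Rounding a proof down to the next step).** *Let $k\ge2$, and let $\Pi$ be label-invariant with an $(\varepsilon,s,t)$-proof. For every $u$ with $t+s^{1+1/k}\le u\le N$, the property $\Pi$ has an*
$$\Big(\varepsilon+\gamma,\ O\big((N^2/u)^{1-1/k}\big),\ O(u)\Big)\text{-proof.}$$

Say that $\Pi$ has *testing complexity* $q=q(N)$ if its optimal tester uses $\Theta(q)$ samples for every sufficiently small constant $\varepsilon$. Applying Theorem 1.3 to a tester, with $N/u$ growing slowly, gives the following.

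**Corollary 1.4.** *Let $\Pi$ be label-invariant with testing complexity $q$, where $q=\omega(N^{1-1/k})$ and $q=o(N^{1-1/(k+1)})$ for some $k\ge2$. For every constant $\varepsilon$, $\Pi$ has an $(\varepsilon,o(q),o(N))$-proof. If both gaps are polynomial in $N$, so are both savings.*

**How much harder can proving be?** For uniformity over the support, testing costs $q=N^{2/3}$, while a useful prover needs $N=q^{3/2}$ samples [HR25]. No label-invariant property has a larger gap.

**Theorem 1.5 (The 3/2 law).** *Let $\Pi$ be label-invariant, with an $(\varepsilon,q,t)$-proof and an $(\varepsilon',s,\infty)$-proof. Then $\Pi$ has an*
$$\big(\varepsilon+\varepsilon'+\gamma,\ O(s),\ O(t+q^{3/2})\big)\text{-proof.}$$

For a tester, the prover's cost is $O(q^{3/2})$, with no dependence on $N$. This is tight for all $q$ up to order $N^{2/3}$ (Proposition 6.1). Label invariance is essential:

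**Theorem 1.6.** *For all integers $d,M\ge1$ there is a property over a finite domain that, for every $\varepsilon$, has an $(\varepsilon,O(\sqrt M/\varepsilon),0)$-proof and an $(\varepsilon,O(1/\varepsilon),\infty)$-proof, but has no $(1/4,\sqrt M/2,dM/2)$-proof. The hidden constants are absolute.*

Since $d$ is arbitrary, no function of the testing complexity bounds the cost of proving. For $d=1$ the property is natural: the domain is $[M]\times\{0,1\}$, and the bit must be a function of the first coordinate. Its gap is already quadratic.

**Comparison to known proof systems.** Goldreich and Rothblum [GR25] construct doubly-sublinear proofs for specially designed algebraic properties. Goldreich, Herman and Rothblum [GHR25] give prover–verifier tradeoffs for showing that a distribution is far from uniform, or that two distributions are far apart (see also [CPSTY25]). Those are promise problems whose no-instances are exact equalities, and our theorems do not cover them. The lower bound of [HR25] applies to properties containing a hard subproperty of a special self-similar form. We know of no earlier classification for all label-invariant properties. The question in [HR25] about logarithmic savings concerns a finer scale than Theorem 1.2, and we do not address it.

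**Other related work.** The closest structural result is due to Chakraborty et al. [CFGMS22]. They observe that a $q$-sample tester for a label-invariant property is blind to elements lighter than $1/q^2$, and deduce a tolerant tester with $\widetilde O(q^2)$ samples. Our Proposition 4.1 is a higher-moment counterpart, at threshold $1/q^{1+1/k}$.

That matching moments imply indistinguishable samples goes back to [RRSS09, Val11]. We follow [Val11] in using multivariate Poisson approximation, and in letting an algorithm reason about all distributions consistent with its data. Using a preliminary sample to deal with heavy elements is familiar from [DK16]. Comparing measures through Hermite interpolation is classical; see [WY20] for a statistical use. The main new ingredients are two lemmas that repair *approximately* matching moments, with constants independent of the range of the probabilities.

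## 2 Technical Overview

Consider first a label-invariant property with a $q$-sample tester, where $\sqrt N\ll q\ll N^{2/3}$.

**The protocol.** The prover draws $O(q^{3/2})\ll N$ samples. It sends the set $H$ of elements it saw, with estimates of their probabilities. Using $O(\sqrt N)$ samples, the verifier checks these estimates and measures the collision probability on $L=[N]\setminus H$. It accepts if *every* distribution consistent with its measurements is close to $\Pi$. Soundness is built into this rule.

**Why the protocol is complete.** The set $L$ may carry nearly all the mass, so it is not clear that the measurements ever suffice. Here we use the existence of the tester. The elements of $L$ are so light that $q$ samples contain no triple collision in $L$. Hence the tester perceives $L$ only through two moments.

Suppose $D\in\Pi$ and $D'$ is consistent with the measurements. We perturb $D'$ slightly so that its first two moments on $L$ equal those of $D$ *exactly*, while its third moment stays small. The tester accepts the perturbed distribution. So that distribution is close to $\Pi$, and therefore so is $D'$. The protocol itself never runs the tester.

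### 2.1 Higher Steps, and Verifiers Below $\sqrt N$

With $k$ moments, the perturbation is the main difficulty. The tester measures moments more precisely than our verifier does, and the moments may be dominated by a tiny mass of relatively heavy elements.

We prove a dichotomy. If mixing in a little mass cannot repair the moments of $D'$, then convex duality gives a nonnegative polynomial that nearly vanishes on both histograms. Interpolating at its roots shows that the two histograms were close to begin with.

When the verifier is too weak to see any collision outside $H$, we use a different test. After a random relabeling, its samples look like samples from an explicit distribution that the prover can describe. The verifier then simulates the all-knowing prover for that distribution.

## 3 Preliminaries

We write $\delta_{\rm TV}$ for total variation distance. A distribution is *$\varepsilon$-far* if its distance from $\Pi_N$ is at least $\varepsilon$, and *$\varepsilon$-close* otherwise. Proof systems have completeness $2/3$ and soundness error $1/3$, and cheating provers may know $D$. We ignore rounding of sample sizes.

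An *$r$-sample test* is a function $\phi:[N]^r\to[0,1]$, and $\phi(D)$ is its expectation under $D^{\otimes r}$. It is *$\varepsilon$-sound* if $\phi(D)\le0.001$ for every $\varepsilon$-far $D$. The next claim combines the canonical form and the random relabeling of [HR25].

**Claim 3.1.** *There is an absolute constant $C_0$ for which the following holds. Let $\Pi$ be label-invariant with an $(\varepsilon,s,t)$-proof. For each $T\in[N]^{C_0t}$ there is an $\varepsilon$-sound $C_0s$-sample test $\phi_T$, invariant under all permutations fixing the entries of $T$, such that for every $D\in\Pi_N$,*
$$\Pr_{T\sim D^{\otimes C_0t}}[\phi_T(D)\ge0.9]\ge0.99 .$$

*Proof.* Let $\psi_T$ simulate $C_0$ runs of the protocol, feeding disjoint parts of $T$ to the honest prover, and take the majority. Choose $C_0$ so that both errors are at most $0.001$. A fixed $T$ defines a prover strategy, so every $\psi_T$ is $\varepsilon$-sound.

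Put $\phi_T(S)=\mathbb E_\tau[\psi_{\tau T}(\tau S)]$ for a uniform permutation $\tau$. This test has the required invariance. By label invariance it is $\varepsilon$-sound, and $\mathbb E_T[\phi_T(D)]\ge0.999$ for $D\in\Pi_N$. Apply Markov's inequality. ∎

If $L$ is the set of elements missed by $u$ samples from $D$, then
$$\mathbb E[p_j(D,L)]\le\sum_xD(x)^je^{-uD(x)}\le (j-1)!\,u^{1-j}.\tag{1}$$

Let $\chi^2(P\|Q)=\sum_x(P(x)-Q(x))^2/Q(x)$.

**Fact 3.2.** *Let $P$ be a distribution on $h$ points.*

1. [KOPS15] *The add-one estimate $Q$ from $n$ samples has $\mathbb E[\chi^2(P\|Q)]\le(h-1)/(n+1)$.*
2. [ADK15, DKW18] *For each $\eta>0$ there are $\eta'>0$ and an* identity check *using $O_\eta(\sqrt h)$ samples from $P$. Given an explicit $Q$, it accepts with probability at least $0.99$ if $\chi^2(P\|Q)\le\eta'$, and rejects with probability at least $0.99$ if $\delta_{\rm TV}(P,Q)\ge\eta/4$.*

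Let $D_H$ be $D$ with all elements outside $H$ merged into one point. Call $Q$ *good* if $\chi^2(D_H\|Q)\le\eta'$. A good $Q$ satisfies $\delta_{\rm TV}(D_H,Q)<\eta/4$, and $O_\eta(|H|)$ samples produce one with probability $0.99$.

**Fact 3.3** ([Roo99]; see also [Val11]). *Let $X_1,\dots,X_n$ be independent, and let $F_i=|\{x:X_x=i\}|$. Then $(F_1,\dots,F_k)$ is within total variation distance $O\big(\sum_{i=1}^k\max_x\Pr[X_x=i]\big)$ of a vector of independent Poisson variables with the same means.*

For a measure $\mu$ on $[0,\infty)$, write $\mu(f)=\int f\,d\mu$ and $m_j(\mu)=\mu(x^j)$. The earthmover distance $W_1(\mu,\nu)$ is the supremum of $\mu(g)-\nu(g)$ over 1-Lipschitz $g$. It equals the $L^1$ distance between the cumulative distribution functions. A *histogram* is a finitely supported probability measure on $[0,\infty)$ with mean at most 1.

## 4 Formal Proof: Light Elements Matter Only Through Their Moments

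The following proposition drives all of our upper bounds, and also the lower bound in Theorem 1.2.

**Proposition 4.1 (Replacement).** *For every $k\ge2$ and $\gamma\in(0,1)$ there are $\kappa,\eta>0$ for which the following holds. Let $\Pi$ be label-invariant, and let $\phi$ be an $\varepsilon$-sound $r$-sample test that is invariant under permutations of $L\subseteq[N]$. Suppose that*
$$\phi(D)\ge0.9\qquad\text{and}\qquad r^{k+1}p_{k+1}(D,L)\le\kappa .$$
*Then $D'$ is $(\varepsilon+\gamma)$-close to $\Pi_N$ in each of these cases:*

- *(a) $D'$ $(k,\eta)$-matches $D$ on $L$.*
- *(b) $k=2$, $\sum_{x\notin L}|D'(x)-D(x)|\le\eta$, and $p_2(D',L)\le(1+\eta)\,p_2(D,L)$.*

We use two lemmas, proved in Appendix A. Their constants do not depend on the supports of the histograms.

**Lemma 4.2 (Making moments exact).** *For every $k\ge2$ and $\gamma\in(0,1)$ there is $\eta>0$ for which the following holds. Let $\mu,\mu'$ be histograms with $|m_1(\mu)-m_1(\mu')|\le\eta$. Assume either that (a) $|m_j(\mu)-m_j(\mu')|\le\eta$ for $2\le j\le k$, or that (b) $k=2$ and $m_2(\mu')\le(1+\eta)m_2(\mu)$. Then some histogram $\nu$ has the same first $k$ moments as $\mu$ and satisfies $W_1(\nu,\mu')\le\gamma$.*

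**Lemma 4.3 (Controlling the next moment).** *Let $k\geq2$ and $\gamma\in(0,1)$, and let $\mu,\nu$ be histograms with the same first $k$ moments. Then some histogram $\nu^*$ has these same $k$ moments and satisfies $W_1(\nu^*,\nu)\le\gamma$ and $m_{k+1}(\nu^*)\le80\gamma^{-2}m_{k+1}(\mu)$.*

*Proof of Proposition 4.1.* Soundness of $\phi$ implies that $D$ is $\varepsilon$-close, which settles the case $L=\emptyset$. So let $n=|L|\geq1$ and $p=p_{k+1}(D,L)$.

Let $\mu$ and $\mu'$ be the laws of $nD(x)$ and $nD'(x)$ for a uniform $x\in L$. Then $m_j(\mu)=n^{j-1}p_j(D,L)$, and similarly for $\mu'$. Also $|D(L)-D'(L)|\le\eta$. So we may apply Lemmas 4.2 and 4.3, each with $\gamma/8$. We obtain a histogram $\nu$ with the same first $k$ moments as $\mu$, and with
$$W_1(\nu,\mu')\le\gamma/4,\qquad m_{k+1}(\nu)\le Cn^kp,\qquad C=C(\gamma).$$

Define a random nonnegative vector $R$. Outside $L$ it equals $D$. For $x\in L$ set $R(x)=U_x/n$, where the $U_x\sim\nu$ are independent. Let $\bar R=R/\|R\|_1$. We show that some outcome of $\bar R$ is close both to a relabeling of $D'$ and to $\Pi_N$.

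**$\bar R$ is close to a relabeling of $D'$.** Let $\hat\nu$ be the empirical measure of the $U_x$, and put $\Lambda=n(Cp)^{1/k}$. Markov's inequality gives $\nu((v,\infty))\le\min(1/v,\Lambda^k/v^{k+1})$. Hence
$$\mathbb E[W_1(\hat\nu,\nu)]\le\int_0^\infty\sqrt{\nu((v,\infty))/n}\;dv\le4\sqrt{\Lambda/n}\le4(C\kappa)^{1/(2k)}.$$
Moreover, $W_1(\hat\nu,\mu')$ is the minimum of $\sum_{x\in L}|R(x)-(\pi D')(x)|$ over permutations $\pi$ of $L$.

Thus, for small $\kappa$ and $\eta$, with probability at least $0.9$ some $\pi$ has $\|R-\pi D'\|_1\le\gamma/2$. In that event $|\,\|R\|_1-1|\le\gamma/2$, so $\delta_{\rm TV}(\bar R,\pi D')\le\gamma/2$.

**$\bar R$ is close to $\Pi_N$.** Put $\ell=100r$. For a nonnegative vector $Z$, consider the following experiment. Take $\mathrm{Poi}(\ell Z(x))$ copies of each $x$, independently, and order them at random. Apply $\phi$ to the first $r$, rejecting if there are fewer. Let $\mathrm{acc}(Z)$ be the acceptance probability. Then $\mathrm{acc}(D)\ge0.88$, and $\mathrm{acc}(R)\le\phi(\bar R)$ whenever $R\neq0$.

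By invariance of $\phi$, the counts inside $L$ matter only through their *fingerprint*, which lists how many elements have each count. We compare the fingerprints under three choices of the entries on $L$:

1. the entries of $D$;
2. independent draws from $\mu$, divided by $n$;
3. independent draws from $\nu$, divided by $n$, as in $R$.

We have $\Pr[\mathrm{Poi}(y)>k]\le y^{k+1}$. So under choices 1 and 2, some count exceeds $k$ with probability at most $\ell^{k+1}p=O(\kappa)$. The expected fingerprints under these two choices are equal. Each count is nonzero with probability at most $\ell\max_{x\in L}D(x)\le100\kappa^{1/(k+1)}$. By Fact 3.3, the two fingerprints are within distance $O(\kappa^{1/(k+1)})$.

For $0\le i\le k$, the function $e^{-y}y^i/i!$ is within $y^{k+1}$ of its degree-$k$ Taylor polynomial, for all $y\ge0$. The first $k$ moments of $\mu$ and $\nu$ agree. Hence the laws of a single count under choices 2 and 3 are within distance
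$$(k+2)(\ell/n)^{k+1}\big(m_{k+1}(\mu)+m_{k+1}(\nu)\big)=O(\kappa/n).$$
The counts are independent, so these two fingerprints are within distance $O(\kappa)$.

For small $\kappa$ we conclude that $\mathbb E[\mathrm{acc}(R)]\ge0.8$. By soundness of $\phi$, the distribution $\bar R$ is $\varepsilon$-close with probability at least $0.79$. Some outcome satisfies both conclusions, and label invariance finishes the proof. ∎

## 5 Formal Proof: The Protocols

### 5.1 The Moment Test

Fix $k$, $\eta$ and a target distance $\varepsilon^*$. The constant $K=K(k)$ is chosen below.

> **Protocol 5.1: The moment test $\mathsf M(H,Q,n)$**
>
> **Input:** a set $H$ with complement $L$, a claimed description $Q$ of $D_H$, and $n\ge1$.
>
> 1. Run the identity check of $D_H$ against $Q$, and reject if it fails.
> 2. Draw $\mathrm{Poi}(n)$ samples, rejecting instead if this number exceeds $100n$. Let $S_x$ be the count of $x$. Reject if $S_x>k$ for some $x\in L$.
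> 3. For $2\le j\le k$, set $\hat p_j=n^{-j}\sum_{x\in L}S_x(S_x-1)\cdots(S_x-j+1)$.
> 4. Call $D'$ *plausible* if $\delta_{\rm TV}(D'_H,Q)<\eta/4$ and $|\hat p_j-p_j(D',L)|\le K\sqrt{p_j(D',L)/n^j}$ for $2\le j\le k$. Accept if and only if every plausible $D'$ is $\varepsilon^*$-close.

The test uses $O(\sqrt{|H|}+n)$ samples.

**Claim 5.2 (The moment test is sound).** *If $D$ is $\varepsilon^*$-far, then for every $H$ and $Q$ the test accepts with probability at most $0.01$.*

*Proof.* Choose $b=b(k)\ge1$ with $\Pr[\mathrm{Poi}(b)\le k]\le0.01$. If $\delta_{\rm TV}(D_H,Q)\ge\eta/4$, then Step 1 rejects with probability at least $0.99$. If $D(x)>b/n$ for some $x\in L$, then Step 2 does.

Otherwise, ignoring the cap in Step 2, the estimate $\hat p_j$ has mean $p_j(D,L)$ and variance
$$n^{-2j}\sum_{x\in L}\sum_{i=1}^j\binom ji^2i!\,(nD(x))^{2j-i}=O_k\big(p_j(D,L)/n^j\big).$$
By Chebyshev's inequality, for a suitable $K$ the distribution $D$ itself is plausible with probability at least $0.99$. In that event the test rejects. ∎

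**Claim 5.3 (The moment test is complete).** *Suppose $Q$ is good and $n^{k+1}p_{k+1}(D,L)\le0.01$. Suppose also that every $D'$ satisfying*
$$\sum_{x\in H}|D'(x)-D(x)|\le\eta,\qquad\Big|\sqrt{p_j(D',L)}-\sqrt{p_j(D,L)}\Big|\le Kn^{-j/2}\quad(2\le j\le k)\tag{2}$$
*is $\varepsilon^*$-close. Then the test accepts with probability at least $0.96$.*

*Proof.* Steps 1 and 2 reject with total probability at most $0.03$. Since $D(x)\le1/n$ on $L$, the variance bound above shows that $D$ fails to be plausible with probability at most $0.01$.

If $D$ and $D'$ are both plausible, then $\delta_{\rm TV}(D_H,D'_H)<\eta/2$ and
$$|p_j(D',L)-p_j(D,L)|\le Kn^{-j/2}\Big(\sqrt{p_j(D',L)}+\sqrt{p_j(D,L)}\Big).$$
These inequalities imply (2). ∎

**Claim 5.4.** *Let $u\le N$ and $n=A(N^2/u)^{1-1/k}$, where $A=A(k,\eta)$ is large enough. If $p_j(D,L)\le u^{1-j}$ for $2\le j\le k$, then every $D'$ satisfying (2) $(k,\eta)$-matches $D$ on $L$.*

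*Proof.* For $2\le j\le k$ we have $n^j\ge A^2(N^2/u)^{j-1}$. Therefore
$$|p_j(D',L)-p_j(D,L)|\le2K\sqrt{p_j(D,L)/n^j}+K^2/n^j\le\big(2K/A+K^2/A^2\big)N^{1-j}.\qquad∎$$

*Proof of Theorem 1.3.* We may assume $(N^2/u)^{1-1/k}\le s$, since otherwise the given proof system suffices. Take $\kappa,\eta$ from Proposition 4.1 and $n$ from Claim 5.4, so that $n\le As$. Set $\varepsilon^*=\varepsilon+\gamma$.

The prover draws $Cu$ samples, for a large constant $C\geq C_0$, and lets $H$ be the set of elements seen. It estimates $D_H$ from $O(u)$ fresh samples, and sends $H$ and the estimate $Q$. The verifier runs $\mathsf M(H,Q,n)$. This costs $O(n)$ samples, because $n\ge\sqrt N$. Soundness is Claim 5.2.

Let $D\in\Pi_N$, and let $T$ be the prover's first $C_0t$ samples. By Claim 3.1, Fact 3.2 and (1), with probability at least $0.97$ we have that $\phi_T(D)\ge0.9$, that $Q$ is good, and that
$$p_j(D,L)\le100k\cdot k!\,(Cu)^{1-j}\qquad(2\le j\le k+1).$$
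Recall that $s^{k+1}\le u^k$. For large $C$ it follows that
$$(C_0s)^{k+1}p_{k+1}(D,L)\le\kappa,\qquad n^{k+1}p_{k+1}(D,L)\le0.01,\qquad p_j(D,L)\le u^{1-j}.$$
The test $\phi_T$ is invariant under permutations of $L$. By Claim 5.4 and Proposition 4.1(a), every $D'$ satisfying (2) is $\varepsilon^*$-close. Claim 5.3 gives completeness. ∎

### 5.2 The 3/2 Law

We first make the all-knowing proof system tolerant.

**Claim 5.5.** *Suppose $\Pi$ has an $(\varepsilon',s,\infty)$-proof. For every $a$-close distribution $E$, there is an $(a+\varepsilon'+\gamma)$-sound test $\psi_E$ with $O(s+\gamma^{-2})$ samples and $\psi_E(E)\ge0.99$.*

*Proof.* Pick $E'\in\Pi_N$ with $\delta_{\rm TV}(E,E')<a$. Simulating the protocol with the honest prover for $E'$, and amplifying, gives an $\varepsilon'$-sound test $\psi$ with $\psi(E')\ge0.999$. An optimal coupling gives a randomized map $G:[N]\to[N]$ that sends $E$ to $E'$ and changes a sample from $E$ with probability less than $a$.

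The test $\psi_E$ estimates the probability that $G$ changes a sample, to within $\gamma/2$ and with confidence $0.999$. It rejects if the estimate exceeds $a+\gamma/2$. Otherwise it applies $\psi$ to the images of fresh samples. Thus $\psi_E(E)\ge0.99$.

If $D$ is $(a+\varepsilon'+\gamma)$-far, then either $G$ changes a sample from $D$ with probability above $a+\gamma$, or $G(D)$ is $\varepsilon'$-far. In both cases $\psi_E(D)\le0.001$. ∎

*Proof of Theorem 1.5.* We may assume $s\le q$. Put $\gamma_0=\gamma/4$. Take $\kappa,\eta$ from Proposition 4.1 for $k=2$ and $\gamma_0$, with $\eta\le\gamma_0/10$.

Apply Claim 5.5 with $a=\varepsilon+2\gamma_0$ and slack $\gamma_0$. Let $n=O(s)$ be the number of samples used by the tests $\psi_E$, and put $h=10^4n^2$. Choose a constant $A\geq 1$ with $(1+10K/A)^2\le1+\eta$. Finally, let $u=C(t+q^{3/2})$ for a large constant $C$.

> **Protocol 5.6**
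>
> **Prover.** Each estimate uses fresh samples.
>
> 1. Draw $u$ samples. Let $L$ be the set of unseen elements, and let $H$ be the set seen among the first $\min(u,h)$ samples.
> 2. Compute a good estimate $Q$ of $D_H$.
> 3. Compute an empirical distribution $\tilde D$ with $\sum_{x\notin L}|\tilde D(x)-D(x)|\le\eta$. Partition $[N]\setminus H$ into *blocks*: the set $L$, and the level sets of $\tilde D$ on $[N]\setminus(H\cup L)$.
> 4. Estimate the vector of masses of $H$ and the nonempty blocks, to $\chi^2$ error $10^{-4}\eta^2/n$. Let $E$ have these estimated masses, be proportional to $Q$ on $H$, and be uniform on each block.
> 5. Send $H$, $Q$, the partition, and $E$.
>
> **Verifier.** Reject if $|H|>h$ or $Q(H)=0$. Otherwise, accept if either test below accepts.
>
> - *Moment test.* Run $\mathsf M(H,Q,An)$ with $k=2$ and $\varepsilon^*=\varepsilon+\gamma_0$.
> - *Shuffle test.* Reject if $E$ is $(\varepsilon+2\gamma_0)$-far, or if the identity check of $D_H$ against $Q$ fails. Draw $n$ samples. Replace each sample in $H$ by a fresh draw from $Q(\cdot\mid H)$. Apply to the other samples one permutation $\pi$, uniform among those that fix $H$ pointwise and preserve every block. Run $\psi_E$ on the result.

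**Sample complexity.** The verifier uses $O(\sqrt h+n)=O(s)$ samples. Steps 2 and 3 each succeed with probability $0.99$ using $O(u)$ samples.

Step 4 succeeds with probability $0.99$ using $O(n)$ samples per block, by Fact 3.2. If $u\le h$, there is at most one block, and $n=O(q)=O(u)$. If $u>h$, then $n\le\sqrt u$, and there are $O(\sqrt u)$ blocks, since $O(u)$ samples produce $O(\sqrt u)$ distinct counts. So the prover uses $O(u)$ samples.

**Soundness.** Let $D$ be $(\varepsilon+\varepsilon'+\gamma)$-far. The moment test accepts with probability at most $0.01$. So does the shuffle test if $\delta_{\rm TV}(D_H,Q)\ge\eta/4$.

Otherwise, let $D^*$ equal $D(H)\,Q(\cdot\mid H)$ on $H$ and equal $D$ elsewhere. Then
$$\|D^*-D\|_1\le\|D_H-Q\|_1<\eta/2 .$$
Given $\pi$, the input to $\psi_E$ consists of independent samples from $\pi D^*$, which is $(\varepsilon+\varepsilon'+3\gamma_0)$-far. Hence $\psi_E$ accepts with probability at most $0.001$.

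**Completeness.** Let $D\in\Pi_N$, let $T$ be the prover's first $C_0t$ samples, and put $\beta=p_2(D,[N]\setminus H)$. With probability at least $0.94$, all of the following hold:

- Steps 2–4 succeed, and $\phi_T(D)\ge0.9$.
- $p_3(D,L)\le200/u^2$.
- If $u\ge h$, then $\beta\le100/h=0.01/n^2$.

For large $C$, the second item gives $(C_0q)^3p_3(D,L)\le\kappa$ and $(An)^3p_3(D,L)\le0.01$. In particular, Proposition 4.1 applies to $\phi_T$, $D$ and $L$.

*Case I: $\beta>0.01/n^2$.* Then $u<h$, so $L=[N]\setminus H$. Every $D'$ satisfying (2), with $An$ in place of $n$, has
$$p_2(D',L)\le\big(\sqrt\beta+K/(An)\big)^2\le(1+\eta)\beta .$$
By Proposition 4.1(b) and Claim 5.3, the moment test accepts with probability at least $0.96$.

*Case II: $\beta\le0.01/n^2$.* Let $D^\flat$ be $D$ averaged over $L$. Averaging does not increase $p_2$, so $D^\flat$ is $(\varepsilon+\gamma_0)$-close by Proposition 4.1(b).

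Let $E_0$ be $D^*$ averaged over each block. On the blocks other than $L$, the function $\tilde D$ is constant, so averaging $D$ there costs at most $2\eta$ in $\ell_1$. Thus $\|E_0-D^\flat\|_1\le5\eta/2$. Step 4 gives $\chi^2(E_0\|E)\le10^{-4}\eta^2/n$. It follows that $E$ is $(\varepsilon+2\gamma_0)$-close. By Pinsker's inequality, also $\delta_{\rm TV}(E_0^{\otimes n},E^{\otimes n})\le0.01$.

Now compare the shuffled samples with $E_0^{\otimes n}$. The sequence recording which part of the domain ($H$ or a block) contains each sample has the same law in both. Condition on this sequence, and on no element outside $H$ being repeated. Both experiments then give independent draws from $Q(\cdot\mid H)$ in $H$, and uniformly random distinct elements in each block.

In each experiment a repetition has probability at most $\binom n2\beta$. So the two laws are within $n^2\beta\le0.01$. The shuffle test therefore accepts with probability at least $0.96$. ∎

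### 5.3 Proving Theorem 1.2

**Claim 5.7.** *If $\Pi$ is determined by $k$ moments, then $a_{\rm sub}(\Pi)\le1-1/k$.*

*Proof.* Fix $\varepsilon$, and take $c,\eta$ from Definition 1.1. Let $u=N^{1-\zeta}$ for a small $\zeta\in(0,c)$, and take $n$ from Claim 5.4. Since $(k+1)(1-1/k)<k$, small $\zeta$ gives $n^{k+1}=o(u^k)$.

Run the protocol from the proof of Theorem 1.3 with $\varepsilon^*=\varepsilon$. It is sound by Claim 5.2. Except with probability $N\exp(-N^{c-\zeta})$, the prover sees every element of probability above $N^{c-1}$. Then (1), Claim 5.4 and Definition 1.1 supply the hypotheses of Claim 5.3.

The verifier uses $O(N^{(1+\zeta)(1-1/k)})$ samples, and $\zeta$ can be arbitrarily small. ∎

**Claim 5.8.** *If $\Pi$ is label-invariant, $k\ge2$, and $a_{\rm sub}(\Pi)<1-1/(k+1)$, then $\Pi$ is determined by $k$ moments.*

*Proof.* Fix $\varepsilon\in(0,1)$. For some $c_0\in(0,1)$ there is an $(\varepsilon/2,s,t)$-proof with $s^{k+1}=O(N^{k-c_0})$ and $t=O(N^{1-c_0})$. Let $\kappa,\eta_0$ be given by Proposition 4.1 for $\gamma=\varepsilon/2$. Put $c=c_0/(2k)$ and $\eta=\eta_0/4$, and let $D,L,D'$ be as in Definition 1.1.

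Fix $T$ with $\phi_T(D)\ge0.9$, and let $J$ be the set of elements of $L$ that occur in $T$. For large $N$ and $1\le j\le k$,
$$p_j(D,J)\le|J|N^{(c-1)j}\le\eta N^{1-j}.$$
Permute $D'$ within $L$ so that $J$ carries its smallest values there. This affects neither the matching condition nor the distance from $\Pi_N$. If $J\ne\emptyset$, then for $1\le j\le k$,
$$p_j(D',J)\le\frac{|J|}{|L|}\,p_j(D',L)\le|J|N^{(c-1)j}+\eta N^{1-j}\le2\eta N^{1-j}.$$
Hence $D'$ $(k,\eta_0)$-matches $D$ on $L\setminus J$.

The test $\phi_T$ is invariant under permutations of $L\setminus J$, and
$$(C_0s)^{k+1}p_{k+1}(D,L\setminus J)=O\big(N^{k-c_0}N^{(c-1)k}\big)=o(1).$$
By Proposition 4.1(a), $D'$ is $\varepsilon$-close. ∎

*Proof of Theorem 1.2.* If $3\le k(\Pi)<\infty$, apply Claim 5.7 with $k(\Pi)$ and the contrapositive of Claim 5.8 with $k(\Pi)-1$. If $k(\Pi)=\infty$, then Claim 5.8, applied for every $k$, gives $a_{\rm sub}=1$.

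If $k(\Pi)=2$, then by Claim 5.7, for every $\varepsilon$ there is an $(\varepsilon/3,O(N^{0.6}),O(N^{1-c}))$-proof for some $c>0$. For any $a>a_{\rm all}$, there is also an $(\varepsilon/3,O(N^a),\infty)$-proof. Theorem 1.5 combines them into an $(\varepsilon,O(N^a),O(N^{1-c}+N^{0.9}))$-proof. Hence $a_{\rm sub}=a_{\rm all}$. ∎

## 6 Limits of the 3/2 Law

Both lower bounds use the same principle. Choose a random $D\in\Pi_N$, then $T\sim D^{\otimes t}$, and then an $\varepsilon$-far $D'$. On input $D'$, a cheating prover can run the honest strategy on $T$. Suppose that the laws of $(T,S)$ for $S\sim D^{\otimes s}$ and for $S\sim D'^{\otimes s}$ are at distance less than $1/3$. Then no $(\varepsilon,s,t)$-proof exists.

The next statement is the lower bound of [HR25, Theorem 1.1] at an arbitrary scale. We include a short proof.

**Proposition 6.1.** *Let $3M\le N$, and consider the property of being uniform over some set of size $2M$. For constant $\varepsilon$, it has an $(\varepsilon,O(M^{2/3}),0)$-proof and an $(\varepsilon,O(\sqrt M),\infty)$-proof. It has no $(1/20,M^{2/3},M/10)$-proof.*

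*Proof.* The tester checks the 2- and 3-collision probabilities, as in [BC17]. The all-knowing prover sends the support, and the verifier runs an identity check.

For the lower bound, fix $M$ disjoint triples, each of mass $1/M$. Within each triple, let $D$ be an independent random permutation of $(\frac12,\frac12,0)$. Let $D'$ agree with $D$ on the triples hit by $T$. On each other triple, let $D'$ be an independent random permutation of $(\frac23,\frac16,\frac16)$.

At least $0.9M$ triples are changed. Each contributes at least $1/(6M)$ to the $\ell_1$ distance from any member of the property. So $D'$ is $1/20$-far.

Both patterns have collision probability $1/2$. By symmetry, up to two samples from a changed triple have the same law in both experiments. The verifier draws three samples from one triple with probability at most $\binom s3/M^2\le1/6$. ∎

**Proving Theorem 1.6.** We use a theorem of Januszkiewicz and Świątkowski [JS03, JS06]: *in every dimension there is a finite simplicial pseudomanifold without boundary that is flag and has no induced 4-cycle.*

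In dimension $d-1$, this gives a finite graph $G$ with no induced 4-cycle and clique number $d$, with the following exchange property. For every $d$-clique $F$ and $v\in F$, there is exactly one $v'\notin F$ such that $F-v+v'$ is a $d$-clique. The vertices $v$ and $v'$ are non-adjacent, since there is no $(d+1)$-clique. For $d=1$, take two isolated vertices.

The domain is $[M]\times V(G)$, viewed as $M$ copies of $G$. Two points *conflict* if they are distinct non-adjacent vertices of the same copy. The property is that the support contains no conflicting pair. The distance from the property is the least mass whose deletion removes all conflicts.

An all-knowing prover sends the support. The verifier checks that this set is conflict-free and contains $O(1/\varepsilon)$ fresh samples.

*The tester* draws $2n$ samples, where $n=C\sqrt M/\varepsilon$, and rejects if it sees a conflict. Let $D$ be $\varepsilon$-far. Let $W$ be the set of points that conflict with mass at least $5/n$. If $D(W)\ge\varepsilon/2$, then with probability at least $0.9$ the first $n$ samples contain a point of $W$ and the next $n$ contain a point conflicting with it.

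Otherwise, discard $W$. At least $\varepsilon/2$ further mass must still be deleted. Let $\delta_b$ be the probability that two samples form a conflicting pair outside $W$ in copy $b$. We claim that deleting mass $2\sqrt{\delta_b}$ removes these conflicts. The argument is in the spirit of [GHS02].

The points that conflict with mass above $\sqrt{\delta_b}$ have total mass at most $\sqrt{\delta_b}$. If the other points are conflict-free, we are done. If two of them, $x$ and $y$, conflict, then instead delete everything that conflicts with $x$ or with $y$. This costs at most $2\sqrt{\delta_b}$. The remaining points are common neighbors of $x$ and $y$. They form a clique, because $G$ has no induced 4-cycle.

By Cauchy–Schwarz, $\delta=\sum_b\delta_b\ge\varepsilon^2/(16M)$. Let $Z$ count the conflicting pairs outside $W$ among $n$ samples. Then $\mathbb E[Z]=\binom n2\delta=\Omega(C^2)$, and
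$$\mathrm{Var}[Z]\le\big(1+2n\cdot\tfrac5n\big)\mathbb E[Z]=11\,\mathbb E[Z].$$
So $Z>0$ with probability at least $0.9$, for a large absolute constant $C$.

*The lower bound.* Choose independent uniform $d$-cliques $F_1,\dots,F_M$, and let $D$ be uniform over $\{(b,v):v\in F_b\}$. Let $T_b$ be the set of vertices of copy $b$ seen in $T$. Given $T$, the $F_b$ are independent, and each is uniform among the $d$-cliques containing $T_b$. Put $D'=\mathbb E[D\mid T]$.

The map $(F,v)\mapsto(F-v+v',v')$ is an involution on the pairs with $T_b\subseteq F$ and $v\in F\setminus T_b$. A clique contains at most one of $v$ and $v'$. So every conflict-free set misses at least half of the $D'$-mass outside $T$. That mass is at least $1-t/(dM)\ge1/2$, so $D'$ is $1/4$-far.

Given $T$, samples from distinct copies have the same joint law under $D$ and under $D'$. Two of the verifier's samples share a copy with probability at most $\binom s2/M\le1/8$. ∎

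## A Repairing Moments

### A.1 Proof of Lemma 4.2(a)

Let $[0,B]$ contain both supports. No constant below depends on $B$. Let $\mathcal K$ be the set of finitely supported probability measures on $[0,B]$ with mean at most 2. By Carathéodory's theorem, their vectors of first $k$ moments form a compact convex set.

Put $\lambda=\gamma/3$. Suppose that for some $\xi\in\mathcal K$, the mixture $(1-\lambda)\mu'+\lambda\xi$ has the same first $k$ moments as $\mu$. This mixture is within $3\lambda=\gamma$ of $\mu'$, so we are done.

Assume that there is no such $\xi$. We show that $W_1(\mu,\mu')\le\gamma$, so that $\nu=\mu$ works.

**A nonnegative polynomial that is small on both histograms.** By separation, there is $f=\sum_{j=1}^kf_jx^j$ with $\sum_j|f_j|=1$ such that, for all $\xi\in\mathcal K$,
$$(1-\lambda)\mu'(f)+\lambda\xi(f)\ge\mu(f)\ge\mu'(f)-\eta .$$
Let $f_*=\min_{\xi\in\mathcal K}\xi(f)$ and $\delta=2\eta/\lambda$. Then both $\mu(f)$ and $\mu'(f)$ are at most $f_*+\delta$.

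The mean constraint in $\mathcal K$ is strictly feasible. So there is a Lagrange multiplier $a\ge0$ with
$$F(x):=f(x)-f_*+a(x-2)\ge0\quad\text{on }[0,B].$$
Both histograms have mean at most 1, so
$$0\le\mu(F)\le\delta-a,\qquad0\le\mu'(F)\le\delta-a.\tag{3}$$
In particular, $a\le\delta\le1/2$ for small $\eta$. For a polynomial $P$, let $|P|_*$ be the sum of the absolute values of its nonconstant coefficients. Then $|F|_*\ge1/2$.

Write $F=b\prod_{i=1}^d(x-z_i)$, with $1\le d\le k$ and $z_i\in\mathbb C$. Let $y_i=|z_i|$, in nondecreasing order, and put $Y=\prod_{i=2}^d(1+y_i)$. Every nonconstant term in the expansion of the product omits some root, so
$$\Big|\prod_{i=1}^d(x-z_i)\Big|_*\le\sum_{l=1}^d\prod_{i\ne l}(1+y_i)\le dY.\tag{4}$$
Thus $|b|\ge1/(2kY)$. For $x\ge0$ we have $|x-z_i|\ge|x-y_i|$. Hence
$$F(x)\ge\frac1{2kY}\prod_{i=1}^d|x-y_i|\qquad\text{on }[0,B].\tag{5}$$

**Smoothing.** Let $g$ be 1-Lipschitz, and put $\theta=\gamma/8$. Fix a smooth probability density $\psi$ supported in $[1,1+\theta]$, and define
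$$\tilde g(x)=\int g\big((1+x)v-1\big)\,\psi(v)\,dv .$$
Then $|\tilde g(x)-g(x)|\le\theta(1+x)$. With $y=1+x$ and $\chi(v)=v\psi(v)$, we have
$$\tilde g'(x)=\int g'(w-1)\,y^{-1}\chi(w/y)\,dw .$$
Differentiating under the integral gives
$$|\tilde g^{(j)}(x)|\le C(1+x)^{1-j}\qquad(1\le j\le k).\tag{6}$$
Here and below, $C$ denotes constants depending only on $k$ and $\gamma$.

We claim that for $1\le j\le k$ and $0\le w_0\le\dots\le w_j$, the divided differences satisfy
$$\big|\tilde g[w_0,\dots,w_j]\big|\le\frac C{\prod_{i=2}^j(1+w_i)}.\tag{7}$$
If $j=1$, or if $1+w_j\le2(1+w_0)$, this follows from (6) and the mean value theorem for divided differences. Otherwise $w_j-w_0\ge(1+w_j)/2$, and we use
$$\tilde g[w_0,\dots,w_j]=\frac{\tilde g[w_1,\dots,w_j]-\tilde g[w_0,\dots,w_{j-1}]}{w_j-w_0}.$$
By induction, each term of the numerator has absolute value at most $C/\prod_{i=2}^{j-1}(1+w_i)$. This proves (7).

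**Interpolation.** The Hermite interpolant of $\tilde g$ at $y_1,\dots,y_d$ is
$$P(x)=\sum_{j=1}^d\tilde g[y_1,\dots,y_j]\prod_{i<j}(x-y_i).$$
For $j\ge2$, the $j$-th divided difference in this sum is at most $C/\prod_{i=3}^j(1+y_i)$ in absolute value, by (7). As in (4),
$$\Big|\prod_{i<j}(x-y_i)\Big|_*\le k\prod_{i=2}^{j-1}(1+y_i)\le k\prod_{i=3}^j(1+y_i).$$
So $|P|_*\le C$, and therefore $|\mu(P)-\mu'(P)|\le C\eta$.

The interpolation error is
$$\tilde g(x)-P(x)=\tilde g[y_1,\dots,y_d,x]\prod_{i=1}^d(x-y_i).$$
The denominator in (7) runs over the largest $d-1$ of these $d+1$ nodes, so it is at least $Y$. By (5), $|\tilde g-P|\le CF$ on $[0,B]$. Together with (3), this gives
$$|\mu(g)-\mu'(g)|\le4\theta+C\eta+2C\delta .$$
For small $\eta$ the right side is at most $\gamma$. Since $g$ was arbitrary, $W_1(\mu,\mu')\le\gamma$. ∎

### A.2 Proof of Lemma 4.2(b)

Let $m=m_1(\mu)$ and $m'=m_1(\mu')$. If $m\le\gamma/3$, take $\nu=\mu$, since $W_1(\mu,\mu')\le m+m'\le\gamma$.

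Otherwise, let $V$ be a sample from $\mu'$ multiplied by $m/m'$. This rescaling costs at most $\eta$ in $W_1$. We have $\mathbb E[V]=m$ and $\mathbb E[V^2]\le(1+\eta_1)m_2(\mu)$, where $\eta_1=O(\eta/\gamma)$. Let $v$ and $v'$ be the variances of $\mu$ and of $V$. Then $v'-v\le\eta_1(1+v)$.

Suppose $v'\le v$. Mix the law of $V$, with weight $1-\gamma/4$, with a measure of mean $m$ and variance $v'+4(v-v')/\gamma$. Such a measure exists on two points, one of which is 0. The mixture has the required moments, and the mixing costs at most $\gamma/2$.

Suppose $v'>v$. Let $\nu$ be the law of the nonnegative variable $m+\sqrt{v/v'}\,(V-m)$. It has the required moments, and the cost is at most $(1-\sqrt{v/v'})\min(2,\sqrt{v'})$. This is at most $2\eta_1$ if $v\ge1$, and at most $\sqrt{v'-v}\le\sqrt{2\eta_1}$ if $v\le1$. For small $\eta$, the total cost is at most $\gamma$ in every case. ∎

### A.3 Proof of Lemma 4.3

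Write $m_1,\dots,m_k$ for the common moments. Put $M=m_{k+1}(\mu)$ and $\lambda=\gamma/4$. The case $m_1=0$ is trivial. Otherwise, set
$$b=\frac{m_2}{\lambda m_1},\qquad\nu_0=(1-\lambda)\,\nu|_{[0,b]},\qquad\rho=\nu-\nu_0 .$$
Then $\rho\ge\lambda\nu$, and $m_1(\rho)\le\lambda m_1+m_2/b\le2\lambda$. The moments of $\mu$ are log-convex, so $m_2m_k\le m_1M$. Hence
$$m_{k+1}(\nu_0)\le b\,m_k\le M/\lambda .$$

Write $k+1=2\ell+e$ with $e\in\{0,1\}$. Apply Gauss quadrature to $\rho$ if $e=0$, and Gauss–Radau quadrature with a node at 0 if $e=1$ (see [Gau04]). This gives a nonnegative measure $\rho^*$ on $[0,\infty)$ with the same moments as $\rho$ of orders $0,\dots,k$, such that $x^e\rho^*$ has at most $\ell$ atoms. If $x^e\rho$ already has at most $\ell$ atoms, take $\rho^*=\rho$.

Let $\nu^*=\nu_0+\rho^*$. It has the required first $k$ moments, and
$$W_1(\nu^*,\nu)\le m_1(\rho)+m_1(\rho^*)\le4\lambda=\gamma .$$

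It remains to bound $Z=m_{k+1}(\rho^*)$. Let $h$ be a polynomial of degree less than $\ell$ that agrees with $x^\ell$ on the atoms of $x^e\rho^*$. Both $x^eh^2$ and $x^{e+\ell}h$ have degree at most $k$, and both agree with $x^{k+1}$ on the support of $\rho^*$. Therefore
$$Z=\rho(x^eh^2)=\rho(x^{e+\ell}h).$$
The first equality and $\rho\ge\lambda\nu$ give
$$\nu_0(x^eh^2)\le\nu(x^eh^2)=\mu(x^eh^2)\le Z/\lambda .$$
The second equality and Cauchy–Schwarz give
$$Z=\mu(x^{e+\ell}h)-\nu_0(x^{e+\ell}h)\le\Big(\sqrt M+\sqrt{M/\lambda}\Big)\sqrt{Z/\lambda}\le\frac{2\sqrt{MZ}}\lambda .$$
Thus $Z\le4M/\lambda^2$, and $m_{k+1}(\nu^*)\le5M/\lambda^2=80M/\gamma^2$. ∎
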